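# A Phase Transition at $w_s/w_d=1+\sqrt2$ in Recovering Two Symmetric Communities from Gossip Snapshots with Few Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many snapshots of gossip opinion dynamics are needed to recover two communities of equal size. The $n$ agents interact with probability $w_s$ within communities and $w_d$ between them, and average with weight $1/2$. A fraction $\varepsilon$ of each community is stubborn, with opinion $+1$ or $-1$ according to the community. We assume that $w_s/w_d\ne1$ is fixed, that $\varepsilon\ge n^{-1/100}$ is small, and that snapshots are at least $3\varepsilon^{-1}n\log n$ steps apart.

We show that clustering time averages, as proposed by Xing, He, Fang and Johansson, needs $\Theta(\varepsilon^{-1}\log n)$ snapshots. We then find the optimal order over all estimators that read opinions with precision at most $n^{3/100}$. If $w_s/w_d<1+\sqrt2$, time averaging is optimal up to a constant. At $1+\sqrt2$ it loses a factor of order $\log(1/\varepsilon)$. Above this ratio, $\Theta(\varepsilon^{-\alpha}\log n)$ snapshots are necessary and sufficient, where $\alpha=2\log_2(1+w_d/w_s)<1$, and the signs of the opinions attain the bound. For fixed small $\varepsilon$, we also obtain sharp thresholds.

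## 1 Introduction

The opinions of a population carry traces of its community structure, even when the interactions are hidden. For gossip dynamics with stubborn agents, the paper [1] recovers two communities by averaging each agent's opinion over time. The method remains consistent when the trajectory is sampled and noisy. It is natural to ask how much information the averaging discards, and whether another use of the same samples could do substantially better.

### 1.1 Related work

We first review recovery from state observations, and then the work behind our analysis.

The paper [1] proves a sufficient sample size for exact recovery by time averaging. The papers [2,3] extend the approach to random graphs, and [2] obtains almost exact recovery over stochastic block models. Blind community detection [4] uses sample covariances from many trajectories. The protocols in [5] use signs of transient states, in an averaging process without stubborn agents. These works give sufficient conditions for particular algorithms, and do not determine the optimal sample size for the model of [1]. When a graph is observed, thresholds for exact recovery are given by a Chernoff-type divergence [6], and our thresholds have the same form.

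Persistent fluctuation caused by stubborn agents is established in [7], and mean-field limits of gossip models are studied in [8]. In inelastic gases, rare large perturbations cascade to small scales and produce heavy tails [9]. Stubborn agents have the same effect here.

Our critical ratio is an instance of the Kesten–Stigum condition [10]. On a tree, this condition decides whether the label counts at a distant level are informative about the root [11]. In our problem the information tends to zero with $\varepsilon$ on both sides of the threshold, and it is the rate that changes. Only one weighted sum of labels is observed, and the main difficulty is to bound the information in that sum without assuming a minimum level of noise.

### 1.2 Contributions

We consider the symmetric case of the model of [1], with averaging weight $1/2$, a small stubborn fraction $\varepsilon\ge n^{-1/100}$, and well-separated snapshots (Assumptions 1 and 2).

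1. We determine, up to constants, the information that one opinion carries about its holder's community in the mean-field limit (Theorem 1). Its order changes at $w_s/w_d=1+\sqrt2$.
2. We prove a lower bound for all estimators based on readings of precision at most $n^{3/100}$, including estimators that use correlations between agents. We also prove a lower bound for thresholding exact time averages (Theorem 2).
3. We match both bounds (Corollary 1). Above the critical ratio, keeping only the sign of each opinion reduces the required number of snapshots by a power of $1/\varepsilon$.

For example, the experiments in [1] use $w_s/w_d=5$. At this ratio time averaging needs order $\varepsilon^{-1}\log n$ snapshots, whereas the optimal order is $\varepsilon^{-0.526\ldots}\log n$.

### 1.3 Outline

Section 2 states the problem, and Section 3 describes the stationary opinions. Section 4 gives the algorithm, Section 5 the main results, and Section 6 concludes. The longer proofs are in the appendices.

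**Notation.** We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $w_s/w_d$ and on constants in the hypotheses, but not on $n$ or $\varepsilon$. For a signed measure $\nu$, $\|\nu\|$ is its total variation norm, and $\nu^{[k]}$ is its image under $x\mapsto2^{-k}x$. Convolution is denoted by $*$, and $L^p$ norms by $\|\cdot\|_p$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Problem Formulation

### 2.1 Gossip model with two communities

Agent $i$ has a label $\sigma_i\in\{\pm1\}$ and a state $X_i(t)$, and is either regular or stubborn. At each step one pair is drawn, independently of the past. A given pair has probability $w_s>0$ if its labels agree and $w_d>0$ otherwise. Each regular member of the pair moves to the midpoint of the two states. All other states are unchanged. Put
$$\rho=\frac{w_s}{w_s+w_d},\qquad \lambda=2\rho-1,\qquad \eta=\frac{n(w_s+w_d)}2 .$$

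**Assumption 1.**
(i) Each community has $n/2$ agents, of whom $\varepsilon n/2$ are stubborn. The state of a stubborn agent equals its label.
(ii) The ratio $w_s/w_d\neq1$ is fixed.
(iii) $n^{-\kappa}\le\varepsilon\le\varepsilon_0$, where $\kappa\in(0,1/100]$ is fixed and $\varepsilon_0=\varepsilon_0(\rho)>0$ is sufficiently small.
(iv) The initial states lie in $[-1,1]$.

Since the pair probabilities sum to one, $\eta=2/n+w_s\asymp1/n$. Let $\mathcal V_\pm$ be the set of regular agents with label $\pm1$, and let $n_r=(1-\varepsilon)n$. The partition $\{\mathcal V_+,\mathcal V_-\}$ is unknown. In lower bounds, the regular labels are uniform over balanced assignments, and the estimator knows all parameters and all stubborn labels.

### 2.2 Observations and recovery

Consecutive exact observations show which agents have just met. The paper [1] motivates time averaging by sampled or noisy data, where this information is missing. We formalize that situation.

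**Assumption 2.** Snapshots are taken at deterministic times $t_1<\dots<t_m$, with $t_j-t_{j-1}\ge3\varepsilon^{-1}n\log n$ and $t_0=0$. Moreover $1\le m=O(\varepsilon^{-1}\log n)$.

This range of $m$ contains all the thresholds below.

A *sensor of precision at most $\ell$* consists of an alphabet $\mathcal Y$ with $|\mathcal Y|\le\ell$ and $\ell$-Lipschitz functions $p_y:[-1,1]\to[0,1]$ with $\sum_yp_y=1$. Given the states, the readings $Y_i^j$ are independent, and $Y_i^j=y$ with probability $p_y(X_i(t_j))$.

Adding noise with a bounded density and then quantizing defines a sensor. Another example is the *rounding sensor*. It takes $\lfloor\ell\rfloor$ equally spaced points from $-1$ to $1$, and rounds $x$ at random to an adjacent point, preserving the mean. Its error is $O(1/\ell)$.

**Problem.** Determine how many snapshots are needed to recover $\{\mathcal V_+,\mathcal V_-\}$ exactly w.h.p., by time averaging and by the best estimator.

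## 3 Model Analysis

This section describes the stationary opinions through a random tree. The chain has a unique stationary distribution [1]. By uniqueness, it is invariant under permutations within $\mathcal V_+$ and within $\mathcal V_-$.

**Lemma 1.** Under Assumptions 1 and 2, given the labels, there are independent stationary vectors $\tilde X^1,\dots,\tilde X^m$ with $\mathbb E\sum_i|X_i(t_j)-\tilde X_i^j|\le2n^{-2}$ for each $j$.

*Proof.* At time $t_{j-1}$ start a fresh stationary copy, and drive it by the same pairs until time $t_j$. Meetings of regular agents do not increase the $\ell^1$ distance between the copies. Each regular agent meets a stubborn one with probability $\varepsilon\eta\ge2\varepsilon/n$, and this halves its discrepancy. So the expected distance contracts by a factor $1-\varepsilon/n$ per step. □

The tree models the past interactions of one agent. In the infinite binary tree, give each right child $v$ two independent marks. It has a sign $\xi_v$ with $\mathbb P\{\xi_v=1\}=\rho$, and it is *stubborn* with probability $\varepsilon$. Marks of different nodes are independent. A left child inherits its parent's label. A right child $v$ has its parent's label times $\xi_v$.

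A *leaf* is a stubborn node without stubborn ancestors. Writing $|v|$ for the depth of $v$, define
$$Z=\sum_{\text{leaves }v}2^{-|v|}\sigma_v\in[-1,1].$$
Let $Z_v$ be the same quantity for the subtree rooted at $v$, ignoring the stubborn mark of $v$ itself. Let $N_k$ be the number of stubborn nodes at depth $k$. The $N_k$ are independent $\mathrm{Bin}(2^{k-1},\varepsilon)$ variables. Put $K=\lceil\log_2(1/\varepsilon)\rceil$, so that $1\le\varepsilon2^K<2$.

Let $\mu_\pm$ be the law of $Z$ when the root has label $\pm1$. These laws are reflections of each other. Their characteristic functions satisfy
$$\phi_\pm(2\omega)=\phi_\pm(\omega)\big[\rho\tilde\phi_\pm(\omega)+(1-\rho)\tilde\phi_\mp(\omega)\big],\qquad \tilde\phi_\pm(\omega)=(1-\varepsilon)\phi_\pm(\omega)+\varepsilon e^{\pm\mathrm i\omega}.\tag{1}$$

**Proposition 1.** Let $\rho\ne1/2$, $\varepsilon\le\varepsilon_0$ and $Z\sim\mu_+$. Then
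$$|\mathbb EZ|\asymp\mathbb EZ^2\asymp\varepsilon,\qquad \mathbb P\{\pm Z\ge\tfrac14\}\gtrsim\varepsilon,\qquad \mathbb P\{|Z|>x\}\lesssim\varepsilon/x\quad(x>0).$$
Consequently $\mathbb E|Z|^{1/2}\lesssim\sqrt\varepsilon$ and $\mathbb E|Z|\lesssim\varepsilon K$.

*Proof.* Splitting at the root gives
$$\mathbb EZ=\frac{\varepsilon\lambda}{1-\lambda+\varepsilon\lambda},\qquad(2+\varepsilon)\,\mathbb EZ^2=\varepsilon+2(\mathbb EZ)^2 .$$
We have $\pm Z\ge1/4$ whenever the root's right child is stubborn with label $\pm1$ and its left child $v$ has $|Z_v|\le1/2$. This has probability $\gtrsim\varepsilon$.

For $k\le K$, there is no leaf up to depth $k$ except with probability $\varepsilon2^k$. In that case $Z=2^{-k}\sum_{|v|=k}Z_v$. Given the first $k$ levels, the summands are independent, so the second moment of this sum is at most $2^{-k}\mathbb EZ^2+(\mathbb EZ)^2\lesssim\varepsilon2^{-k}$. Hence $\mathbb P\{|Z|>2^{-k}\}\lesssim\varepsilon2^k$, which gives the tail bound. □

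The next result shows that $\mu_\pm$ are smooth at scale $\varepsilon$, although the stubborn states are discrete.

**Proposition 2.** For $\varepsilon\le\varepsilon_0$, the laws $\mu_\pm$ have densities $f_\pm\lesssim1/\varepsilon$. There is $C_0=C_0(\rho)$ such that
$$\big\|\sqrt{f_\pm(\cdot+w)}-\sqrt{f_\pm}\big\|_2\le C_0|w|/\varepsilon\qquad(w\in\mathbb R).$$

*Proof.* See Appendix A. □

**Proposition 3.** Under Assumption 1, let $\hat\mu_\pm$ be the empirical law of the stationary states in $\mathcal V_\pm$. Let $\Delta=\max_\pm\sup_x|(\hat\mu_\pm-\mu_\pm)((-\infty,x])|$. Then $\mathbb E\Delta\lesssim\varepsilon^{-1/2}n^{-1/8}$.

*Proof.* See Appendix B. □

**Remark 1.** A typical opinion has size $O(\varepsilon)$, but the standard deviation has order $\sqrt\varepsilon$. The noise in a time average therefore comes from rare large opinions. This suggests compressing the opinions before averaging them.

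## 4 Recovery Algorithm

A *score* is an odd function $h$ of bounded variation on $[-1,1]$, extended by constants outside this interval.

**Algorithm 1 (Recovery by averaged scores).**
*Input:* real observations $Y_i^j$ of the regular agents, and a score $h$.

1. Compute $S_i=\sum_{j=1}^mh(Y_i^j)$ and $\bar S=n_r^{-1}\sum_iS_i$.
2. Split the agents according to whether $S_i>\bar S$.

For $h=\mathrm{id}$, this is the recovery step of [1] applied to the snapshots. Apart from ties, multiplying $h$ by a nonzero constant does not change the partition. Define the rates
$$I(h)=-\log\int e^{-h}\,d\mu_+,\qquad I_{\rm av}=\max_{z\in\mathbb R}I(z\,\mathrm{id}),\qquad D=-\log\int\sqrt{f_+f_-}\,dx .$$

**Lemma 2.** For $\varepsilon\le\varepsilon_0$, the supremum of $I(h)$ over all scores equals $D$.

*Proof.* By symmetry $\int e^hf_-=\int e^{-h}f_+$, so Cauchy–Schwarz gives $I(h)\le D$. Conversely, let $h_M$ be the odd function $\frac12\log(f_+/f_-)$ truncated at $\pm M$, and set to zero where both densities vanish. Since $e^{-h_M}f_+\le f_++f_-$, dominated convergence gives $I(h_M)\to D$. Convolving $h_M$ with narrow even smooth kernels gives scores whose rates tend to $I(h_M)$. □

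## 5 Sample-Complexity Analysis

We first compute the rates, and then show that they determine the sample size. Let $\alpha=2\log_2(1+w_d/w_s)$, and define $\Psi$ and $h_*$ as follows.

| Regime | $\Psi$ | $h_*(x)$ |
|---|---|---|
| $w_s/w_d<1+\sqrt2$ | $\varepsilon$ | $x$ |
| $w_s/w_d=1+\sqrt2$ | $\varepsilon\log(1/\varepsilon)$ | $\operatorname{sgn}(x)\sqrt{\lvert x\rvert}$ |
| $w_s/w_d>1+\sqrt2$ | $\varepsilon^\alpha$ | $\operatorname{sgn}(x)$ |

**Theorem 1 (Phase transition).** Fix $w_s/w_d\ne1$, and let $\varepsilon\le\varepsilon_0$.

(i) $I_{\rm av}\asymp\varepsilon$, and the maximizer in its definition satisfies $|z|\lesssim1$.

(ii) $D\asymp\Psi$, and $I(zh_*)\asymp\Psi$ for some $z\in[-1,1]$.

*Proof.* See Appendix C. □

**Remark 2.** The threshold has a simple interpretation. A leaf at depth $k\le K$ occurs with probability of order $\varepsilon2^k$ and moves the opinion by $2^{-k}$. Its label has correlation of order $\rho^k$ with the root. Depth $k$ thus contributes information of order $\varepsilon(2\rho^2)^k$. Large opinions dominate if $2\rho^2<1$, and opinions of size $\varepsilon$ dominate if $2\rho^2>1$. Equality means $w_s/w_d=1+\sqrt2$. The main work in the proof is to show that depths beyond $K$ do not increase the order.

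**Theorem 2 (Sample complexity).** Suppose that Assumptions 1 and 2 hold.

(i) Let $mD\le(1-6\kappa)\log n$. For every sensor of precision at most $n^{3\kappa}$ and every estimator based on its readings, the probability of exact recovery tends to zero.

(ii) Let $mI_{\rm av}\le(1-6\kappa)\log n$. Then w.h.p. the exact averages $m^{-1}\sum_jX_i(t_j)$ take both signs in $\mathcal V_+$ and both signs in $\mathcal V_-$. Hence no threshold separates the communities.

(iii) Let $h$ be a score with total variation $O(1)$ and $mI(h)\ge(1+\kappa)\log n$. Suppose that $|Y_i^j-X_i(t_j)|\le\delta$ for all $i,j$, where $\delta=o(\varepsilon/m)$. Then Algorithm 1 recovers the communities w.h.p.

*Proof.* See Appendix D. □

**Corollary 1.** Under Assumptions 1 and 2, there are constants $0<c<C$, depending only on $w_s/w_d$, for which the following hold w.h.p.

(i) If $m\le c\Psi^{-1}\log n$, any estimator using a sensor of precision at most $n^{3\kappa}$ fails. If $m\ge C\Psi^{-1}\log n$, Algorithm 1 with $h_*$ succeeds using the rounding sensor of that precision.

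(ii) If $m\le c\varepsilon^{-1}\log n$, every thresholding of the exact time averages fails. If $m\ge C\varepsilon^{-1}\log n$, Algorithm 1 with $h=\mathrm{id}$ succeeds on exact states.

(iii) Let $\varepsilon\le\varepsilon_0$ be fixed and $m\sim b\log n$. The threshold for recovery with sensors of precision $n^{o(1)}$ is $b=1/D$. The threshold for time averaging is $b=1/I_{\rm av}$.

*Proof.* Parts (i) and (ii) combine the two theorems, since $n^{-3\kappa}=o(\varepsilon/m)$. In (iii), $\kappa$ can be taken arbitrarily small. For $b>1/D$, use a fixed score from Lemma 2 and the rounding sensor of precision $(\log n)^2$. □

**Remark 3.** The $k$-means methods compared in [1] split the time averages at a threshold, so the lower bound in (ii) covers them. For fixed $\varepsilon\le\varepsilon_0$, the bound of [1] requires order $n^7\log n$ steps in our setting. With the smallest allowed gaps, Corollary 1 uses $O(n\log^2n)$ steps and observes $O(\log n)$ of them.

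## 6 Conclusion and Future Work

For the symmetric gossip model with weight $1/2$ and a small stubborn fraction, we determined the optimal number of well-separated, finite-precision snapshots up to constants. Time averaging has the optimal order exactly when $w_s/w_d<1+\sqrt2$. Above this ratio, signs of opinions attain it.

The exponent $1/100$ has not been optimized. Other averaging weights, unequal communities, a bounded number of stubborn agents, and closely spaced snapshots are not covered.

## Appendix A. Proof of Proposition 2

*Fourier decay.* Let $2^K\le|\omega|\le2^{K+1}$. Condition on all marks except the signs $\xi_v$ of the leaves at depth $K$. Each such leaf contributes to the conditional characteristic function a factor with squared modulus
$$1-4\rho(1-\rho)\sin^2(2^{-K}\omega)\le1-2\rho(1-\rho).$$
A leaf at depth $K$ exists with probability at least $(1-\varepsilon)^{2^{K-1}}\big(1-(1-\varepsilon)^{2^{K-1}}\big)\gtrsim1$. Hence $|\phi_+(\omega)|\le1-c$ for some $c=c(\rho)>0$.

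Let $u_j$ be the supremum of $|\phi_+(\omega)|$ over $2^{K+j}\le|\omega|\le2^{K+j+1}$. By (1), $u_{j+1}\le u_j(u_j+\varepsilon)$. If $\varepsilon\le\min\{c/2,2^{-14}\}$, then $u_j\le(1-c/2)^j$. After a bounded number of steps, therefore, $u_{j+1}\le2^{-13}u_j$. It follows that
$$|\phi_+(\omega/\varepsilon)|\lesssim(1+|\omega|)^{-13}.$$
By Fourier inversion, $Z/\varepsilon$ has a density $g\in C^{11}$ with $\|g\|_\infty+\|g^{(11)}\|_\infty\lesssim1$.

*Fisher information.* We use the standard arguments behind the Landau–Kolmogorov and Glaeser inequalities. Put $G(x)=\int_{x-2}^{x+2}g\le1$. Let $|y-x|\le1$ and $0<\delta\le1$. Apply equivalence of norms on polynomials of degree at most $10$ to the Taylor polynomial of $g$ at $y$, on $[y-\delta,y+\delta]$. This gives
$$\delta^j|g^{(j)}(y)|\lesssim\delta^{-1}G(x)+\delta^{11},\qquad j=1,2 .$$
If $G(x)>0$, choose $\delta=G(x)^{1/12}$. Then $|g'|,|g''|\le B:=CG(x)^{3/4}$ on $[x-1,x+1]$. Since $g\ge0$, Taylor's formula gives $0\le g(x)-t|g'(x)|+Bt^2/2$ for $0\le t\le1$. Taking $t=|g'(x)|/B$ yields $g'(x)^2\le2Bg(x)$.

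By Hölder's inequality and Proposition 1,
$$\int_{g>0}\frac{g'^2}{g}\lesssim\int G^{3/4}\le\Big(\int G(x)(1+|x|)^{1/2}dx\Big)^{3/4}\Big(\int(1+|x|)^{-3/2}dx\Big)^{1/4}\lesssim1 .$$
Also $g'=0$ wherever $g=0$. So the derivative of $\sqrt{g+t}$ has bounded $L^2$ norm, uniformly in $t>0$. Letting $t\downarrow0$ gives $\|\sqrt{g(\cdot+w)}-\sqrt g\|_2\lesssim|w|$. Rescaling proves the result. □

## Appendix B. Proof of Proposition 3

We compare characteristic functions, as is customary in kinetic theory [12].

Let $U$ be a bounded complex function of the stationary chain. Suppose that its one-step increment is $O(1/n)$ and has conditional mean $c\eta(W-U)$, where $c\in\{1/2,1\}$. Since $\mathbb E|U|^2$ does not change in one step,
$$\|U\|_2^2\le\|U\|_2\|W\|_2+O(1/n).\tag{2}$$

First take $U_\pm=\int x\,d(\hat\mu_\pm-\mu_\pm)$. Here $c=1/2$ and $W_\pm=(1-\varepsilon)(\rho U_\pm+(1-\rho)U_\mp)$. So (2) gives
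$$e_0:=\max_\pm\|U_\pm\|_2\lesssim(\varepsilon n)^{-1/2}\le n^{-1/4}.$$

Next let $\Phi_\pm$ be the characteristic function of $\hat\mu_\pm$, and define $\tilde\Phi_\pm$ as in (1). A meeting of an agent with itself would change nothing, so such terms may be included when summing over pairs. The increment of $\Phi_\pm(\omega)$ thus has conditional mean exactly
$$\eta\Big(\Phi_\pm(\tfrac\omega2)\big[\rho\tilde\Phi_\pm(\tfrac\omega2)+(1-\rho)\tilde\Phi_\mp(\tfrac\omega2)\big]-\Phi_\pm(\omega)\Big).$$
Put $e(\omega)=\max_\pm\|\Phi_\pm(\omega)-\phi_\pm(\omega)\|_2$. Subtracting (1) and applying (2) gives $e(\omega)\le2e(\omega/2)+Cn^{-1/2}$. Taylor's formula gives $e(\omega)\le|\omega|e_0+\omega^2$. Hence, for every integer $d\ge0$,
$$e(\omega)\le|\omega|e_0+2^{-d}\omega^2+C(2^d-1)n^{-1/2}.$$
The least $d\ge0$ with $2^d\ge|\omega|n^{1/4}$ yields $e(\omega)\lesssim|\omega|n^{-1/4}$.

Esseen's smoothing inequality [13, §XVI.3] states that, for $R>0$,
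$$\Delta\le\max_\pm\Big(\frac1\pi\int_{-R}^R\frac{|\Phi_\pm(\omega)-\phi_\pm(\omega)|}{|\omega|}\,d\omega+\frac{24\|f_\pm\|_\infty}{\pi R}\Big).$$
Thus $\mathbb E\Delta\lesssim Rn^{-1/4}+1/(\varepsilon R)$. Take $R=\varepsilon^{-1/2}n^{1/8}$. □

## Appendix C. Proof of Theorem 1

Put $r=\max\{\rho,2/3\}$, $\Gamma=r^K$ and $\tau_k=\min\{1,2^{-k}/\varepsilon\}$. Summing geometric series gives
$$\Psi\asymp\varepsilon\sum_{k=1}^K(2\rho^2)^k,\qquad\varepsilon\sum_{k\ge1}(2r)^k\tau_k\asymp\Gamma,\qquad\Gamma^2\lesssim\Psi.\tag{3}$$

### C.1 An expansion of $\mu_+-\mu_-$

Write $\mu_\pm=s\pm a$, where $s$ is an even probability measure and $a$ is odd. Let $s_0=(\delta_1+\delta_{-1})/2$ and $a_0=(\delta_1-\delta_{-1})/2$, where $\delta_x$ is the point mass at $x$.

Call a probability measure *smooth* if it has a density satisfying the shift inequality of Proposition 2 with constant $8C_0$. The squared Hellinger distance is jointly convex. So smoothness is preserved by mixtures and by convolution with any probability measure. In particular, $\mu_\pm^{[j]}$ and $s^{[j]}$ are smooth for $j\le3$.

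Suppose that $\gamma$ is smooth, and that $\nu$ has total mass zero and support in $[-2^{1-k},2^{1-k}]$. Then $\nu*\gamma=\int(\delta_w*\gamma-\gamma)\,\nu(dw)$. Since $\|f-g\|_1\le2\|\sqrt f-\sqrt g\|_2$ for densities,
$$\|\nu*\gamma\|\lesssim\tau_k\|\nu\|.\tag{4}$$

Equation (1) says that
$$s+a=\Big((s+a)*\big[(1-\varepsilon)(s+\lambda a)+\varepsilon(s_0+\lambda a_0)\big]\Big)^{[1]}.$$
Its odd part is $a=\theta\,a^{[1]}*s^{[1]}+\varepsilon b^{[1]}$, where
$$\theta=2\rho(1-\varepsilon),\qquad b=\lambda\,a_0*s+a*s_0 .$$
Let $\gamma_k=s^{[1]}*\dots*s^{[k]}$ and $\gamma_0=\delta_0$. After $L$ iterations the remainder is $\theta^La^{[L]}*\gamma_L$. It tends to zero in norm by (4), because $\theta<2$. Therefore
$$a=\sum_{k\ge1}\varepsilon\theta^{k-1}\,b^{[k]}*\gamma_{k-1}.\tag{5}$$
Apply (4) to the terms with $k\ge2$, and the trivial bound to $k=1$. By (3), $\|a\|\lesssim\Gamma$. In the same way, the terms involving $a*s_0$ have total norm $\lesssim\|a\|\Gamma$. Thus
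$$\Big\|a-\lambda\sum_{k\ge1}\varepsilon\theta^{k-1}\,a_0^{[k]}*\gamma_k\Big\|\lesssim\Gamma^2.\tag{6}$$

For $\zeta\in\{\pm\}^k$, let $\gamma_\zeta=\mu_{\zeta_1}^{[1]}*\dots*\mu_{\zeta_k}^{[k]}$. We claim that
$$\|a_0^{[k]}*(\gamma_\zeta-\gamma_k)\|\lesssim\Gamma\tau_k.\tag{7}$$
For $k\le2$ this follows from $\|a\|\lesssim\Gamma$ and $\tau_k=1$.

For $k\ge3$, replace the factors one at a time. The $j$th difference contains $\pm a^{[j]}$ and at least two smooth factors. Pair one smooth factor with $a_0^{[k]}$, which gives $O(\tau_k)$ by (4). Pair the other with $a^{[j]}$. By (4) and (5), this pair has norm $\lesssim\varepsilon\sum_{l\ge1}(2r)^l\tau_{j+l}$. Since $2r>1$, these norms sum over $j$ to $O\big(\varepsilon\sum_l(2r)^l\tau_l\big)=O(\Gamma)$. This proves (7).

### C.2 The bound $D\lesssim\Psi$

Let $\psi=da/ds\in[-1,1]$ and $J=\int\psi^2ds=\int\psi\,da$. Since $e^{-D}=\int\sqrt{1-\psi^2}\,ds\ge1-J$, it suffices to show that $J\lesssim\Psi$. Give the root a uniform label. Then $Z\sim s$ and $\mathbb E\psi(Z)^2=J$.

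For a right child $v$ at depth $k$, let $E_v$ be the event that $v$ is stubborn while its ancestors and their siblings are not. It has probability $\varepsilon(1-\varepsilon)^{k-1}$. The sum of these probabilities over $v$ is $\pi_k=\varepsilon(2-2\varepsilon)^{k-1}$. On $E_v$,
$$Z=2^{-k}\sigma_v+T_v,\qquad T_v=\sum_{j=1}^k2^{-j}Z_{v_j},$$
where $v_j$ is the sibling of the depth-$j$ node on the path to $v$.

Given $E_v$ and the labels $\zeta$ of these siblings, $T_v$ has law $\gamma_\zeta$. Let $R_k$ be the law of $T_v$ given $E_v$, averaged over $v$. It is a mixture of the $\gamma_\zeta$, so it is smooth. Since $\varepsilon\theta^{k-1}=\rho^{k-1}\pi_k$, equations (3), (6) and (7) give
$$\Big\|a-\lambda\sum_{k\ge1}\rho^{k-1}\pi_k\,a_0^{[k]}*R_k\Big\|\lesssim\Gamma^2.\tag{8}$$

Put $Q_k=s_0^{[k]}*R_k$, and write $a_0^{[k]}*R_k=g_kQ_k$ with $|g_k|\le1$. Smoothness of $R_k$ and the inequality $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$ give
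$$\int g_k^2\,dQ_k\lesssim\tau_k^2.\tag{9}$$
The sign $\xi_v$ is independent of $E_v$, $T_v$ and the parent's label jointly. So given $E_v$ and $T_v$, each value of $\sigma_v$ has probability at least $\min\{\rho,1-\rho\}$. At most $N_k$ of the events $E_v$ occur. Hence, for every $F\ge0$,
$$\pi_k\int F\,dQ_k\lesssim\mathbb E[N_kF(Z)].\tag{10}$$
Integrating $\psi$ against (8) gives
$$J\lesssim\Gamma^2+\sum_{k\ge1}\rho^kA_k,\qquad A_k=\pi_k\int|\psi g_k|\,dQ_k .$$

*Depths $k\le K$.* The variable $\sum_{k\le K}\rho^kN_k$ has mean $O(\Gamma)$ and variance $O(\Psi)$, by (3). So (10) and Cauchy–Schwarz give
$$\sum_{k\le K}\rho^kA_k\lesssim\mathbb E\Big[|\psi(Z)|\sum_{k\le K}\rho^kN_k\Big]\lesssim\sqrt{J\Psi}.$$

*Depths $k>K$.* Fix $u\in(0,1/2)$ with $\rho\,2^{1-2u}<1$. By Hölder's inequality,
$$A_k\le\Big(\pi_k\int|g_k|^{1/u}dQ_k\Big)^u\Big(\pi_k\int|\psi|^{1/(1-u)}dQ_k\Big)^{1-u}.$$
We have $|g_k|^{1/u}\le g_k^2$ and $\pi_k\le1/\tau_k$. So the first factor is $O(\tau_k^u)$ by (9).

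Define $p<\infty$ by $1/p=1-1/(2-2u)$. By (10) and Hölder's inequality, the second factor is $O(\|N_k\|_p^{1-u}\sqrt J)$. A binomial variable with mean at least one has $L^p$ norm at most $C_p$ times its mean, so $\|N_k\|_p\lesssim1/\tau_k$. Therefore
$$\sum_{k>K}\rho^kA_k\lesssim\sqrt J\sum_{k>K}\rho^k2^{(k-K)(1-2u)}\lesssim\rho^K\sqrt J\lesssim\sqrt{J\Psi}.$$

Altogether $J\lesssim\Psi+\sqrt{J\Psi}$, and so $J\lesssim\Psi$.

### C.3 Rates of the three scores

For a score with $|h|\le1$, put $M=\int h\,d\mu_+=\int h\,da$ and $V=\max\{|M|,\int h^2d\mu_+\}$. Take $z=M/(2V)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$I(zh)\ge M^2/(4V).\tag{11}$$

For $h=\mathrm{id}$, Proposition 1 gives $I(zh)\gtrsim\varepsilon$. Conversely, use $e^y\ge1+y+\frac12\max\{y,0\}^2$ and $\mathbb P\{\pm Z\ge1/4\}\gtrsim\varepsilon$. For all real $z$,
$$\int e^{-zx}d\mu_+\ge1-C\varepsilon|z|+c\varepsilon z^2 .$$
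The minimum of the left side is thus attained at some $|z|\lesssim1$, and is at least $1-O(\varepsilon)$. This proves (i).

Now let $\rho\ge1/\sqrt2$ and $h(x)=\operatorname{sgn}(x)|x|^\beta$ with $\beta\in\{0,1/2\}$. For $T\sim\gamma_k$,
$$\int h\,d(a_0^{[k]}*\gamma_k)=\tfrac12\,\mathbb E\big[h(T+2^{-k})-h(T-2^{-k})\big]\ge0 .$$
Also $\mathbb E|T|^{1/2}\le\sum_j2^{-j/2}\,\mathbb E|Z|^{1/2}\lesssim\sqrt\varepsilon$. So there is a constant $k_0$ such that $\mathbb P\{|T|\le2^{-k-1}\}\ge1/2$ for $k\le K-k_0$. For these $k$, the integral is $\gtrsim2^{-\beta k}$. Since $\lambda>0$ and $(1-\varepsilon)^K\gtrsim1$, equation (6) gives
$$M\ge c\,\varepsilon\sum_{k=1}^{K-k_0}(2^{1-\beta}\rho)^k-C\Gamma^2 .$$

- If $\rho>1/\sqrt2$, take $\beta=0$. Then $M\gtrsim\Gamma=\rho^K$ and $V=1$, so (11) gives $I(zh)\gtrsim\rho^{2K}\asymp\varepsilon^\alpha$.
- If $\rho=1/\sqrt2$, take $\beta=1/2$. Then $\Gamma^2\le\varepsilon$, $M\gtrsim\varepsilon K$ and $\int h^2d\mu_+=\mathbb E|Z|\lesssim\varepsilon K$. So (11) gives $I(zh)\gtrsim\varepsilon K$.

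In all three regimes, $\Psi\lesssim I(zh_*)\le D\lesssim\Psi$. This proves (ii). □

## Appendix D. Proof of Theorem 2

### D.1 Comparison with independent agents

Fix a sensor of precision at most $\ell=n^{3\kappa}$. By Lemma 1, replacing each $X(t_j)$ by $\tilde X^j$ changes the law of all readings by $O(m\ell^2n^{-2})=o(1)$ in total variation. We make this replacement.

Let $P_\pm(y)=\int p_y\,d\mu_\pm$. Let $\hat P_\pm^j$ be the empirical law of the readings of $\mathcal V_\pm$ in snapshot $j$, and call these laws the *types*. By Proposition 3,
$$\mathbb E\|\hat P_\pm^j-P_\pm\|\lesssim\ell^2\,\mathbb E\Delta+\ell n^{-1/2}\lesssim n^{6.5\kappa-1/8}.$$
Recall that $m\lesssim n^\kappa\log n$ and $10.5\kappa<1/8$. Markov's inequality and a union bound show that w.h.p.
$$\|\hat P_\pm^j-P_\pm\|\le n^{-3\kappa}\quad\text{for all }j.\tag{12}$$

The law of the types does not depend on the balanced labeling. Condition on types satisfying (12). By permutation invariance, the readings within each community and snapshot are then arranged uniformly, and these arrangements are independent.

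We use the method of types [14, Thm. 11.1.4]. If $P$ is the empirical law of a word of length $N$ over $\mathcal Y$, then $N$ independent draws from $P$ have empirical law $P$ with probability at least $(N+1)^{-|\mathcal Y|}$. Define the *product law* by drawing all readings independently, with $Y_i^j\sim\hat P^j_{\sigma_i}$. The conditional probability of any event is then at most
$$(n+1)^{2m\ell}\le\exp(n^{4\kappa+o(1)})\tag{13}$$
times its probability under the product law.

Finally, let $\chi_j^\pm(y)=\min\{1,\hat P_\pm^j(y)/P_\pm(y)\}$, with value $1$ if $P_\pm(y)=0$. Let $F_j^\pm(x)=\sum_yp_y(x)(1-\chi_j^\pm(y))\in[0,1]$. Then
$$\hat P_\pm^j\ge\chi_j^\pm P_\pm,\qquad\int F_j^\pm\,d\mu_\pm\le n^{-3\kappa}.\tag{14}$$

### D.2 Proof of (i)

Let $\beta_n$ be the Bayes error for one agent with a uniform label under the product law:
$$2\beta_n=\sum_{y\in\mathcal Y^m}\min_\pm\prod_j\hat P_\pm^j(y_j).$$
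Let $Q$ have density $e^D\sqrt{f_+f_-}$, and put $L=\frac12\log(f_+/f_-)$. Let $x_1,\dots,x_m$ be independent draws from $Q$, with readings $y_1,\dots,y_m$. Use (14), and move the minimum inside the integrals defining $P_\pm$. This gives
$$2\beta_n\ge e^{-mD}\,\mathbb E_Q\Big[e^{-|\sum_jL(x_j)|}\prod_j\chi_j^+(y_j)\chi_j^-(y_j)\Big].$$

By symmetry $\mathbb E_QL=0$. Since $L^2\le2\cosh L-2$, we have $\mathbb E_QL^2\le2(e^D-1)\lesssim D$. Hence $|\sum_jL(x_j)|\le(\log n)^{2/3}$ with probability $1-o(1)$.

By Cauchy–Schwarz and (14), $\int F_j^\pm dQ\lesssim n^{-3\kappa/2}$. So the product of the $\chi$ factors, which lies in $[0,1]$, has mean $1-O(mn^{-3\kappa/2})=1-o(1)$. Therefore $\beta_n\ge n^{-1+6\kappa-o(1)}$.

Under the product law with independent uniform labels, the posterior factorizes over agents. Any estimator then finds the partition with probability at most $2(1-\beta_n)^{n_r}$. The balanced prior is at most $n+1$ times the independent prior. By (13), the conditional probability of success is at most
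$$2(n+1)\exp\big(n^{4\kappa+o(1)}-n^{6\kappa-o(1)}\big)\to0.\qquad\square$$

### D.3 Proof of (ii)

Apply the rounding sensor of precision $n^{3\kappa}$, whose error is at most $\delta=O(n^{-3\kappa})$. If all exact averages in $\mathcal V_+$ are nonnegative, then
$$\sum_jY_i^j\ge-m\delta\quad\text{for all }i\in\mathcal V_+.\tag{15}$$
We show that this event has probability $o(1)$.

Let $z$ be the maximizer in Theorem 1(i), and now let $dQ=e^{I_{\rm av}-zx}d\mu_+$. This law has mean zero, and $dQ/d\mu_+\asymp1$. Let $x_j$ be independent draws from $Q$ with readings $y_j$, and put $S=\sum_jx_j$. By (14), under the product law each agent of $\mathcal V_+$ violates the inequality in (15) with probability at least
$$e^{-mI_{\rm av}}\,\mathbb E_Q\Big[e^{zS}\,\mathbb I_{[S<-2m\delta]}\prod_j\chi_j^+(y_j)\Big].\tag{16}$$

Put $v=\mathbb E_QS^2\asymp m\varepsilon$ and $\bar v=\min\{1,v\}\gtrsim\varepsilon$. Since $\mathbb E_QS^4\le3v^2+v$, Hölder's inequality gives
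$$\mathbb E_Q|S|\ge\frac{v^{3/2}}{(3v^2+v)^{1/2}}\ge\tfrac12\sqrt{v\bar v}.$$
The positive and negative parts of $S$ have equal means. The Paley–Zygmund inequality applied to each part yields $Q\{\pm S\ge\bar v/8\}\ge\bar v/64$.

Because $v\lesssim\log n$ and $mn^{-3\kappa}=o(\bar v)$, each of the following is $o(\bar v)$:
$$2m\delta,\qquad Q\{|S|>(\log n)^{2/3}\},\qquad\mathbb E_Q\Big[1-\prod_j\chi_j^+(y_j)\Big].$$
Thus (16) is at least $e^{-mI_{\rm av}}\bar v\,n^{-o(1)}\ge n^{-1+5\kappa-o(1)}$. So (15) has probability at most $\exp(-n^{5\kappa-o(1)})$ under the product law. By (12) and (13), its true probability tends to zero.

The same argument applies to the opposite sign, and by reflection to $\mathcal V_-$. □

### D.4 Proof of (iii)

By Lemma 1, w.h.p. $|X_i(t_j)-\tilde X_i^j|\le1/n$ for all $i,j$. Increase $\delta$ by $1/n$, so that $|Y_i^j-\tilde X_i^j|\le\delta$ w.h.p. and still $\delta=o(\varepsilon/m)$.

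Write $h=h_1-h_2$, where $h_1$ and $h_2$ are nondecreasing and $O(1)$. Define
$$\underline h(x)=h_1(x-\delta)-h_2(x+\delta),\qquad\overline h(x)=h_1(x+\delta)-h_2(x-\delta).$$
Then w.h.p. $\underline h(\tilde X_i^j)\le h(Y_i^j)\le\overline h(\tilde X_i^j)$ for all $i,j$. Proposition 2 gives $\int(\overline h-\underline h)\,d\mu_\pm\lesssim\delta/\varepsilon=o(1/m)$. For any $F$ of total variation $O(1)$, Proposition 3 gives
$$\mathbb E\Big|\int F\,d(\hat\mu_\pm-\mu_\pm)\Big|\lesssim\mathbb E\Delta=o(1/m).$$

For $i\in\mathcal V_+$, permutation invariance now gives $\mathbb Ee^{-\underline h(\tilde X_i^j)}=e^{-I(h)}(1+o(1/m))$. By independence of the snapshots and Markov's inequality,
$$\mathbb P\Big\{\sum_j\underline h(\tilde X_i^j)\le1\Big\}\lesssim e^{-mI(h)}\le n^{-1-\kappa}.$$
A union bound shows that w.h.p. $S_i>1$ throughout $\mathcal V_+$. Likewise, w.h.p. $S_i<-1$ throughout $\mathcal V_-$.

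Finally, $\int h\,d(\mu_++\mu_-)=0$. The two $o(1/m)$ estimates above therefore imply that $\bar S\to0$ in probability. So w.h.p. $\bar S$ separates the communities. □
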